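# Optimal semiparametric estimation of the spectral density function for spatial data at deterministic locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model in which the spectral density of an isotropic process is unspecified up to a cutoff frequency and decays algebraically beyond it. The existing error bound for this model is one-dimensional and ties the cutoff to the sampling rate. It contains one term for moving the data to a grid and another for estimating the tail. We construct an estimator for which both terms disappear. It attains the minimax rate in every dimension, and it estimates the decay rate at the root-$N$ rate without closely spaced observations. The locations need only supply distinct lags with more than the Nyquist density, and this threshold is sharp. In dimension two and higher, the requirement holds for every cutoff once coarse distance bins contain enough pairs. Thus even a lattice imposes no Nyquist limit.

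## 1. Introduction

Kriging requires a model for the covariance of the underlying process. For a mean-zero isotropic process $X$ on $\mathbb R^d$, such a model is conveniently specified through the spectral density $f$ in
$$
C(|s|)=E\{X(s)X(0)\}=\int_{\mathbb R^d}e^{i\omega\cdot s}f(|\omega|)\,d\omega .
$$
Since interpolation depends mainly on high frequencies [15], Im, Stein and Zhu [7] proposed to leave $f$ flexible on $[0,\omega_c]$ and to assume
$$
f(\omega)=\phi\,(\omega/\omega_c)^{-\gamma},\qquad \omega>\omega_c. \tag{1}
$$

Yang and Zhu [19] gave an error bound for this model when $d=1$. Building on Huang, Hsing and Cressie [6], they move $N$ irregular sites to a grid of step $\Delta=\pi/\omega_c$, fit a smoothing spline, and estimate $\gamma$ from the variogram at small lags. With $T=N\Delta$, their Theorem 2 and Corollary 3 bound the mean squared error by a multiple of
$$
T^{-4/5}+\Delta^2+N^{-1/2}(\log N)^{-2}. \tag{2}
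$$
The second term does not vanish at a fixed sampling rate. The third exceeds the first until $N$ is about $T^{8/5}$. Higher dimensions are left open.

Later work on deterministic sites, which does not assume (1), also retains a discretization error. The lag-window estimator of Kartsioukas, Stoev and Hsing [9] requires the diameters of the Voronoi cells to tend to zero. Its bias bound is at best linear in the largest diameter, and it is shown to be minimax only on grids. Geoga and Beckman [4] reduce aliasing by quadrature weights on the sites, below a frequency set by the sampling rate.

Randomly drawn sites can avoid aliasing [12, 13], but that theory averages over the design. Srivastava and Sengupta [14] showed that a minimum spacing rules out the identification of general spectra. They also noted that band-limited spectra can remain identifiable although the usual estimator fails.

We treat deterministic sites in any dimension and prove the following.

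1. For $d=1$ and covariances of order $h^{-\alpha-1}$, the bound (2) is replaced by the single term $T^{-2\alpha/(2\alpha+1)}$. This holds at a fixed sampling rate. We obtain the corresponding rate for every $d$, with a matching lower bound.
2. The tail parameters are estimated at the root-$N$ rate.
3. The admissible cutoff is determined by the density of the lags. For $d\ge2$ it may be any fixed multiple of the sampling rate.
4. If (1) holds only approximately, one explicit term is added. For the exponential covariance it is $\Delta^8$, against $\Delta^2$ in (2).

Several ingredients have earlier sources. Regressing products of observations on their lags goes back at least to [5, 6], and profiling out a penalized component is the partial spline method [18]. Coprime sampling [17] exploits the fact that a set of lags can be denser than the set of sites. Our stability argument adapts Beurling's method of weak limits [1], and our converse uses a dimension count in the manner of Landau [11]. Iosevich and Łaba [8] and Kolountzakis [10] showed that distance sets of well-distributed sets are not separated. We need a version that counts pairs, and obtain it by localizing an argument of Erdős [3].

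Section 2 defines the estimator, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodology

Let $X$ be observed at distinct sites $s_1,\dots,s_N\in\mathbb R^d$, with units chosen so that $\omega_c\ge1$. The tuning depends on an exponent $\alpha>0$ describing the decay of $C$; see (A.1) below. Fix an integer $p\ge\alpha+3d/2$, and put
$$
V=N/\omega_c^d,\qquad M=V^{1/(2\alpha+d)},\qquad K=\omega_cM,\qquad \lambda=K^{1-2p}.
$$
Here $V$ plays the role of the volume of the sampling region, and $M$ is the width of the lag window.

We measure lags in units of $1/\omega_c$. For each pair $e=\{i,j\}$, $i\neq j$, with $r_e=\omega_c|s_i-s_j|\le2K$, let
$$
Z_e=\omega_c^{-d}X(s_i)X(s_j),\qquad \mu_e=N^{-1}(1+r_e)^{1-d}.
$$
The *lag measure* $\mu$ is the sum of the point masses $\mu_e$ placed at $r_e$. We have $EZ_e=\rho(r_e)$, where $\rho(r)=\omega_c^{-d}C(r/\omega_c)$ has spectral density $f(\omega_c|\xi|)$. A function $v$ is identified with the vector $(v(r_e))_e$ when needed.

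Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $\gamma>d$ and $\beta\in L^2[0,1]$, define
$$
\Phi_\gamma(r)=\int_{\mathbb R^d}\cos(\xi_1r)\,\theta(|\xi|)|\xi|^{-\gamma}d\xi,\qquad 
g_\beta(r)=\int_0^1\beta(x)\cos(xr)\,dx .
$$
Under (1), $\rho=g_\beta+\phi\Phi_\gamma$ for some $\beta$.

### 2.1. Estimation at low frequencies

To estimate $g_\beta(r)$, we use weights that concentrate on lags near $r$ and almost reproduce every frequency in the band. Let $D_r$ be the diagonal matrix with entries $\mu_e^{-1}(1+|r_e-r|)^{2p}$. For $0\le r\le K$, let $w(r)$ minimize
$$
J_r(w)=w^\top D_rw+\frac1\lambda\int_0^1\Big\{\sum_ew_e\cos(xr_e)-\cos(xr)\Big\}^2dx .
$$
Write $G(r,t)=\int_0^1\cos(xr)\cos(xt)\,dx$, $\mathbf G=(G(r_e,r_{e'}))_{e,e'}$ and $\mathbf G_r=(G(r,r_e))_e$. Then
$$
w(r)=(\mathbf G+\lambda D_r)^{-1}\mathbf G_r .
$$
We put $Pv(r)=\sum_ew_e(r)v_e$. No site is moved.

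### 2.2. Estimation of the decay rate

Profiling out the low-frequency component gives the quadratic form
$$
Q(v)=\min_\beta\Big[\sum_e\frac{\mu_e\{v_e-g_\beta(r_e)\}^2}{(1+r_e)^{2p}}+\lambda\|\beta\|_2^2\Big]=v^\top(D_0+\lambda^{-1}\mathbf G)^{-1}v. \tag{3}
$$
Given $L>0$ and $\Gamma=[\gamma_0,\gamma_1]$ with $d<\gamma_0<\gamma_1$, let $(\hat\phi,\hat\gamma)$ be a measurable minimizer of $Q(Z-\phi\Phi_\gamma)$ over $[0,L]\times\Gamma$.

### 2.3. Adjusting for the tail and the final estimator

The covariance estimator is
$$
\hat\rho(r)=\hat\phi\,\Phi_{\hat\gamma}(r)+P(Z-\hat\phi\,\Phi_{\hat\gamma})(r),\qquad 0\le r\le K.
$$
Let $\Omega(x)$ be the average of $\cos(xu_1)$ over $u$ in the unit sphere $\mathbb S^{d-1}$, and let
$$
k_\omega(r)=(2\pi)^{-d}|\mathbb S^{d-1}|\,r^{d-1}\Omega(\omega r/\omega_c).
$$
Fourier inversion gives $f(\omega)=\int_0^\infty k_\omega(r)\rho(r)\,dr$. Accordingly, we set
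$$
\hat f(\omega)=\begin{cases}\int_0^Kk_\omega(r)\hat\rho(r)\,dr,&0\le\omega\le\omega_c,\\[2pt] \hat\phi\,(\omega/\omega_c)^{-\hat\gamma},&\omega>\omega_c.\end{cases}
$$
Taking the positive part can only reduce the error.

## 3. Asymptotic Results

For a function $v$ on $[0,\infty)$, let $\|v\|_*=\sum_{n\ge0}(1+n)^{d-1}\sup_{[n,n+1]}|v|$. We use four conditions.

**(A.1)** The covariance is continuous and $|C(h)|\le L(1+h)^{-\alpha-d}$. The process is either Gaussian or of the form $X(s)=\int a(s-u)\,W(du)$. In the second case, $W$ is a centered, homogeneous, independently scattered random measure with variance $1$ and fourth cumulant $\kappa_4$ per unit volume, $|\kappa_4|\le L$, and $\bar a(u)=\sup_{|v|\le1}|a(u+v)|$ has integral at most $L$.

**(A.2)** Every closed ball of radius $1/\omega_c$ contains at most $\kappa$ sites.

**(A.3)** There are $\ell,\eta,r_0>0$ and an integer $m>\ell/\pi$ such that, for all $r\in[r_0,2K-\ell]$,
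$$
\mu\{t\in[r,r+\ell]:\operatorname{dist}(t,F)\ge\eta\}\ge\eta\quad\text{for every set $F$ of at most $m$ points.} \tag{4}
$$

**(A.4)** For some $\phi\in[0,L]$, $\gamma\in\Gamma$ and continuous $R$ with $\|R\|_*\le\epsilon$,
$$
f(\omega_c|\xi|)=\phi|\xi|^{-\gamma}+(2\pi)^{-d}\int_{\mathbb R^d} e^{-i\xi\cdot t}R(|t|)\,dt,\qquad|\xi|>1 .
$$

Condition (A.1) follows from conditions (C.1) and (C.2) of [19]. In the original units, (A.3) asks for more than $\omega_c/\pi$ essentially different lags per unit length, each realized by a nonnegligible share of the pairs. Since sites may be discarded, it suffices that some subset of size $N$ satisfies (A.2) and (A.3). The model (1) is the case $\epsilon=0$ of (A.4).

The notation $\lesssim$ hides a factor depending only on $d$, $p$, $\theta$ and the constants in the hypotheses. The factor never depends on $N$, $\omega_c$, $\epsilon$ or the particular design, and neither does the threshold in "sufficiently large". Thus $\omega_c$ may stay fixed or grow.

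**Theorem 1.** *Under (A.1)–(A.4), for all sufficiently large $V$,*
$$
E(\hat\phi-\phi)^2+\phi^2E(\hat\gamma-\gamma)^2\lesssim N^{-1}+\epsilon^2, \tag{5}
$$
$$
E\{\hat\rho(r)-\rho(r)\}^2\lesssim(1+r)^{1-d}(N^{-1}+\epsilon^2),\qquad0\le r\le K. \tag{6}
$$

**Remark 1.** Under (1) with fixed $\omega_c$ and $\phi>0$, the mean squared error of $\hat\gamma$ is $O(1/N)$. The bound in Theorem 1 of [19] is polynomially slower, and it requires $1<\gamma<3$ and lags tending to zero. The gain comes from using (1) at all lags.

**Theorem 2.** *Under (A.1)–(A.4), for all sufficiently large $V$,*
$$
E\{\hat f(\omega)-f(\omega)\}^2\lesssim
\begin{cases}
V^{-2\alpha/(2\alpha+d)}(1+\omega M)^{1-d}+\epsilon^2,&0\le\omega\le\omega_c,\\
N^{-1}+\epsilon^2,&\omega>\omega_c .
\end{cases}
$$

Under (1), the rate is therefore $V^{-2\alpha/(2\alpha+d)}$ at the origin and $V^{-(2\alpha+d-1)/(2\alpha+d)}$ at a fixed $\omega\in(0,\omega_c]$. The next result reduces (A.3) to counting pairs in bins.

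**Theorem 3.** *Assume (A.2), and suppose that for some $\ell_0,\delta,r_1>0$,*
$$
\mu[r,r+\ell_0]\ge\delta,\qquad r_1\le r\le2K-\ell_0. \tag{7}
$$
*Then (A.3) holds in each of the following cases:*

*(a) $d\ge2$;*

*(b) $\ell_0<\pi$;*

*(c) $d=1$, and $N$ is large in a sequence of designs such that, for every $A>0$,*
$$
\lim_{\eta\to0}\limsup_{N\to\infty}\sup_{0\le t\le A}\mu[t,t+\eta]=0.
$$

In (a) and (c), both $\kappa$ and $\ell_0$ are unrestricted. The cutoff may therefore be any fixed multiple of the sampling rate. Case (b) covers the setting of [19].

**Corollary 4.** *Let $d=1$ and assume (A.1). Divide the line into cells of length $\Delta\le\pi/4$, each holding at most $\kappa$ sites. Suppose, as in condition (C.4) of [19], that for each $1\le k\le\zeta N$ at least $\delta N$ pairs lie $k$ cells apart. Take $\omega_c=\pi/(4\Delta)$. For sufficiently large $T=N\Delta$,*
$$
\sup_{\omega\ge0}E\{\hat f(\omega)-f(\omega)\}^2\lesssim T^{-2\alpha/(2\alpha+1)}+\epsilon^2,
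$$
*where one may take*

*(i) $\epsilon=0$, if (1) holds with $\phi\le L$ and $\gamma\in\Gamma$;*

*(ii) $\epsilon=\Delta^{\gamma_*}$, if $f(\omega)=A\omega^{-\gamma}+f_1(\omega)$ on $[1/2,\infty)$, where $0\le A\le L$, $\gamma\in\Gamma$, $\gamma_*>\gamma$, and $|f_1^{(j)}(\omega)|\le L\omega^{-\gamma_*-j}$ for $j=0,1,2$;*

*(iii) $\epsilon=\Delta$, with no tail model, if $C$ is absolutely continuous and $\int|C'|\le L$.*

**Remark 2.** Condition (C.3) of [19] implies (iii). Hence for $\alpha\ge2$ the corollary is never weaker than (2), and the third term of (2) is always absent. For a fixed process whose tail is eventually algebraic, (i) applies once $\Delta$ is below a fixed threshold. The error $T^{-4/5}$ then needs only $O(T)$ observations.

For the lower bounds, let $\mathcal G$ be the class of Gaussian processes satisfying (A.1) and (A.4) with $\epsilon=0$.

**Theorem 5.** *Fix $A\ge1$.*

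*(a) Let $V\ge1$ be any number such that the union of the unit balls around the sites has volume at most $AV$, and let $M=V^{1/(2\alpha+d)}$. For $0\le\omega\le\min(A,\omega_c-1/M)$,*
$$
\inf_{\tilde f}\sup_{\mathcal G}E\{\tilde f-f(\omega)\}^2\gtrsim V^{-2\alpha/(2\alpha+d)}(1+\omega M)^{1-d}.
$$

*(b) Let $\omega_c=1$ and $0<\sigma<1$. There are $\ell,c_0>0$ and an integer $m>\sigma\ell/\pi$ with the following property. Suppose that the sites are at least $1/A$ apart and that some estimator satisfies*
$$
\sup_{\mathcal G}E\{\tilde C(h)-C(h)\}^2\le A(1+h)^{1-d}/N,\qquad 0\le h\le K .
$$
*Then (4) holds with $\eta=1/\ell$ for all $r\in[\ell,\,c_0N^{1/(2\alpha+d+1)}]$.*

**Remark 3.** With $V=N/\omega_c^d$, the volume condition in (a) holds for every design if $\omega_c$ is fixed. It also holds for every design in a cube of volume $O(V)$. Theorem 2 is then minimax at each fixed frequency below the cutoff. In particular, the exponent $4/5$ in (2) cannot hold uniformly when $\alpha<2$.

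Part (b) shows that, on the stated range of lags, no separated design can achieve (6) with a lag density below $1/\pi$.

**Remark 4.** A bound on the number of sites per cell is not stated in [19], but it cannot simply be dropped. Place $n$ sites in each of the cells $0,1,\dots,n,2n,\dots,n^2$. Then $N\asymp n^2$ and (C.4) holds. Yet Theorem 5(a) with $V\asymp n$ shows that the risk is at least of order $N^{-\alpha/(2\alpha+1)}$.

## 4. Examples

### 4.1. Designs in two or more dimensions

Suppose that the sites lie in $[0,T]^d$, $d\ge2$, and that every point of this cube is within $A/\omega_c$ of a site. Keep a maximal $1/\omega_c$-separated subset. It satisfies (A.2), with $V\asymp T^d$.

In rescaled units, take a retained site in the central half of the cube, and the sphere of radius $r+A+1$ around it. For $r\le2K$ and large $T$ this sphere lies in the cube, so each of its points is within $A+1$ of a retained site. Hence (7) holds with $\ell_0=2A+2$, and Theorem 3(a) applies. This includes the integer lattice with any fixed cutoff, however far above $\pi$.

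### 4.2. Grids on the line

On a grid of step $\Delta$, Theorem 3(b) applies when $\omega_c\Delta$ is a constant below $\pi$. If $\omega_c\Delta>\pi$, consistent estimation is impossible. Indeed, a narrow bump can be added just below $\pi/\Delta$ and its mirror image subtracted just above, without changing the covariances on the grid.

Now let $s_i=i+U_i$, where the $U_i$ are independent and uniform on $[-\tau,\tau]$, $0<\tau<1/2$. Conditions (A.2) and (7) hold for every realization. By the ergodic theorem, $\mu$ almost surely converges vaguely to a measure with bounded density. Theorem 3(c) therefore allows any fixed cutoff, for almost every realization and however small $\tau$ is.

### 4.3. Matérn covariances

A Matérn density on the line with smoothness $\nu$ satisfies Corollary 4(ii) with $\gamma=2\nu+1$ and $\gamma_*=2\nu+3$, provided $\gamma\in\Gamma$. The additional term is $\Delta^{4\nu+6}$. For the exponential covariance used in [19], the error $T^{-4/5}$ is reached with $N\asymp T^{11/10}$ observations.

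## 5. Discussion Remarks

Under (1), the limit on the cutoff is set by the lags of the design. Some tail assumption is essential at a fixed sampling rate, because a separated design carries no direct information about $C$ between zero and its minimum spacing.

The results have several limitations. The constants come from compactness arguments, and they should be expected to grow quickly once the cutoff exceeds the sampling rate. The exponent $\alpha$ and a valid cutoff are taken as known. We do not claim that the term $\epsilon^2$ is optimal, or that (5) is optimal as $\phi\to0$. Finally, the linear systems are indexed by pairs of sites, and we have not studied fast algorithms or finite-sample performance.

## Appendix A. Proof of Theorem 1

### A.1. Preliminary bounds

Since $K^{2\alpha+d}=\omega_c^{2\alpha}N\ge N$ and $p\ge\max(\alpha+3d/2,\,d+1)$, we have $\lambda\le K^{1-2d}/N$ and $\lambda\le K^{-2d}$.

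For $j=0,1,2$, the function $\theta(|\xi|)|\xi|^{-\gamma}\log^j|\xi|$ and its derivatives up to order $d+1$ have $L^1$ norms bounded over $\Gamma$. Therefore
$$
|\partial_\gamma^j\Phi_\gamma(r)|\lesssim(1+r)^{-d-1}. \tag{8}
$$
By (A.1) and (A.4), the $d$-dimensional Fourier transform of $\rho-\phi\Phi_\gamma-R$ vanishes outside the unit ball and is $O(1+\epsilon)$. Inverting it and integrating out $\xi_2,\dots,\xi_d$ gives
$$
\rho=g_\beta+\phi\Phi_\gamma+R,\qquad \lambda\|\beta\|_2^2\lesssim K^{-2d}(K/N+\epsilon^2). \tag{9}
$$
By (A.2), each site has $O((1+r)^{d-1})$ sites at rescaled distance in $[r,r+1]$. In particular, $\mu[r,r+1]\lesssim1$.

**Lemma 1.** *For all real coefficients $b_e$, $\operatorname{var}(\sum_eb_eZ_e)\lesssim\sum_eb_e^2$.*

*Proof.* Let $\Sigma$ be the covariance matrix of the variables $\omega_c^{-d/2}X(s_i)$. Its absolute row sums are at most a constant times
$$
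\sum_{n\ge0}(1+n)^{d-1}\omega_c^{-d}(1+n/\omega_c)^{-\alpha-d}\lesssim1 .
$$
In the Gaussian case the variance is at most $\|\Sigma\|_{\rm op}^2\sum b_e^2$. For a linear process there is the additional term
$$
\kappa_4\omega_c^{-2d}\int\Big(\sum_{e=\{i,j\}}b_ea_ia_j\Big)^2du,\qquad a_i=a(s_i-u).
$$
The integrand is at most $(\sum_i|a_i|)^2\sum_eb_e^2|a_ia_j|$. A unit ball contains $O(\omega_c^d)$ sites, so $\sum_i|a_i|\lesssim\omega_c^d\int\bar a$. Finally, $\int|a_ia_j|\,du\le C(0)\le L$. ∎

### A.2. Stability of the weights

Decrease $\eta$, if necessary, so that $(2m+1)\eta\le\ell$. Let $\mu^*$ be $\mu$ plus Lebesgue measure on $[2K-\ell,\infty)$. Then $\mu^*$ belongs to a fixed class $\mathcal M$, consisting of the measures on $[0,\infty)$ that satisfy (4) for all $r\ge r_0$ and give mass at most a fixed constant to each unit interval.

Fix $\sigma\in(1,\pi m/\ell)$ and put
$$
\chi(z)=\Big(\frac{\sin\varsigma z}{\varsigma z}\Big)^p,\qquad\varsigma=(\sigma-1)/p .
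$$
Then $|\chi(z)|\le e^{(\sigma-1)|\operatorname{Im}z|}$, and $|\chi(t)|\lesssim(1+|t|)^{-p}$ on $\mathbb R$. The Fourier transform of $\chi$ is nonnegative and compactly supported.

**Lemma 2.** *Let $\nu_n\in\mathcal M$ and $y_n\ge0$, and let real continuous functions $H_n$ converge to $H$ locally uniformly on $[0,\infty)$. Suppose that*
$$
\int_{y_n+I}H_n(t-y_n)^2\,d\nu_n(t)\to0
$$
*for every bounded interval $I\subset[0,\infty)$. If $H$ extends analytically to $\operatorname{Re}z>0$ with $H(z)=O(e^{\sigma|\operatorname{Im}z|})$, then $H=0$.*

*Proof.* Let $I=[r,r+\ell]$ with $r\ge r_0$, and let $F$ be the zero set of $H$ in $I$. If $F$ had at most $m$ points, then $|H|$ would be bounded below on $\{t\in I:\operatorname{dist}(t,F)\ge\eta\}$. By (4), the integrals could not tend to zero. Hence $H$ has at least $m$ zeros in $[r,r+\ell)$ for every $r\ge r_0$.

Suppose that $U(z)=H(1+z)$ is not identically zero, and denote its zeros in $\operatorname{Re}z\ge0$ by $t_ke^{i\vartheta_k}$. Carleman's formula [2, Chapter 1] states that, as $y\to\infty$,
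$$
\begin{aligned}
\sum_{1<t_k<y}\Big(\frac1{t_k}-\frac{t_k}{y^2}\Big)\cos\vartheta_k
={}&\frac1{\pi y}\int_{-\pi/2}^{\pi/2}\log|U(ye^{i\vartheta})|\cos\vartheta\,d\vartheta\\
&+\frac1{2\pi}\int_1^y\Big(\frac1{t^2}-\frac1{y^2}\Big)\log|U(it)U(-it)|\,dt+O(1).
\end{aligned}
$$
The right side is at most $(\sigma/\pi)\log y+O(1)$. The terms on the left are nonnegative, and the zeros just found contribute at least $(m/\ell)\log y-O(1)$. This contradicts $\sigma<\pi m/\ell$. ∎

**Lemma 3.** *Let $\nu\in\mathcal M$ and $r\ge0$. If $g$ is even, entire, real on $\mathbb R$, and $O(e^{|\operatorname{Im}z|})$, then*
$$
\sup_{t\in\mathbb R}|g(t)\chi(t-r)|^2\lesssim\int g(t)^2(1+|t-r|)^{-2p}\,d\nu(t).
$$

*Proof.* Otherwise there are $g_n$, $\nu_n$ and $x_n\ge0$ such that $U_n(t)=g_n(t)\chi(t-x_n)$ has supremum norm $1$ on $\mathbb R$, while the right side tends to zero. Since $g_n$ is even and $|t+x_n|\ge|t-x_n|$ for $t\ge0$, we have $\int U_n(\pm t)^2d\nu_n(t)\to0$ for both signs.

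Choose $y_n\ge0$ and a sign such that $|U_n(\pm y_n)|\ge1/2$, and put $H_n(z)=U_n(\pm(y_n+z))$. An entire function of exponential type at most $\sigma$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{\sigma|\operatorname{Im}z|}$ on $\mathbb C$ [2, Chapter 6]. By Montel's theorem, a subsequence of $H_n$ converges locally uniformly to an entire $H$ with the same bound and $|H(0)|\ge1/2$. This contradicts Lemma 2. ∎

**Lemma 4.** *If $K\ge\max(2\ell,1)$, then $J_r(w(r))\lesssim1$ for $0\le r\le K$.*

*Proof.* Apply Lemma 3, with $\nu=\mu^*$, to finite real combinations of the functions $\cos(xt)$, $0\le x\le1$. On their span, evaluation at $r$ is bounded in the norm of $L^2((1+|t-r|)^{-2p}d\mu^*)$. The Riesz representation theorem gives a function $\psi$ with
$$
\int\psi^2(1+|t-r|)^{2p}d\mu^*\lesssim1,\qquad\int\psi(t)\cos(xt)\,d\mu^*(t)=\cos(xr),\quad0\le x\le1 .
$$
Take $w_e=\mu_e\psi(r_e)$. Then $w^\top D_rw\lesssim1$. The reproduction error comes only from the Lebesgue part of $\mu^*$. By the Cauchy–Schwarz inequality, its square is at most a constant times
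$$
\int_{2K-\ell}^\infty(1+t-r)^{-2p}dt\lesssim\lambda .
$$
Thus $J_r(w)\lesssim1$, and the minimizer does at least as well. ∎

We record three consequences for $0\le r\le K$. First, the second term of $J_r$ and (9) give
$$
|Pg_\beta(r)-g_\beta(r)|^2\lesssim\lambda\|\beta\|_2^2\lesssim K^{-2d}(K/N+\epsilon^2). \tag{10}
$$
Second, since $\mu_e\le N^{-1}(1+r)^{1-d}(1+|r-r_e|)^{d-1}$ and $2p\ge d+1$,
$$
\sum_ew_e(r)^2(1+|r-r_e|)^2\lesssim N^{-1}(1+r)^{1-d}. \tag{11}
$$
Third, the Cauchy–Schwarz inequality gives $\sum_{r_e\in[n,n+1]}|w_e(r)|\lesssim(1+|r-n|)^{-p}$. Hence
$$
(1+r)^{d-1}|Pv(r)|\lesssim\sum_{n\ge0}(1+|r-n|)^{-2}(1+n)^{d-1}\sup_{[n,n+1]}|v|,
$$
and therefore
$$
\sup_{r\le K}(1+r)^{d-1}|v-Pv|(r)+\int_0^K(1+r)^{d-1}|v-Pv|(r)\,dr\lesssim\|v\|_* . \tag{12}
$$

### A.3. Separating the tail from the band

Let $\Psi_{\gamma,\gamma'}=\int_0^1(\partial_\gamma\Phi)_{\gamma+s(\gamma'-\gamma)}\,ds$, so that $\Phi_{\gamma'}-\Phi_\gamma=(\gamma'-\gamma)\Psi_{\gamma,\gamma'}$.

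**Lemma 5.** *For sufficiently large $K$, all $\gamma,\gamma'\in\Gamma$ and all real $a,b$,*
$$
Q(a\Phi_{\gamma'}+b\Psi_{\gamma,\gamma'})\gtrsim a^2+b^2 .
$$

*Proof.* Suppose not. Then there are designs with $K_n\to\infty$, functions $u_n$ of the displayed form with $a_n^2+b_n^2=1$, and functions $g_n=g_{\beta_n}$ such that
$$
\int(u_n-g_n)^2(1+t)^{-2p}d\mu_n+\lambda_n\|\beta_n\|_2^2\to0 .
$$
The $u_n$ are uniformly bounded by (8), and $|g_n|\le\|\beta_n\|_2$. Replacing $\mu_n$ by $\mu_n^*$ thus adds $O(\lambda_n+\lambda_n\|\beta_n\|_2^2)$ to the integral, so
$$
\int(u_n-g_n)^2(1+t)^{-2p}d\mu_n^*\to0. \tag{13}
$$
By Lemma 3 with $r=0$, the functions $g_n\chi$ are uniformly bounded on $\mathbb R$. Along a subsequence they converge locally uniformly to an even entire function $U$ with $U(z)=O(e^{\sigma|\operatorname{Im}z|})$ and spectrum in $[-\sigma,\sigma]$. We may also assume that the parameters of $u_n$ converge. Then $u_n\to u=a\Phi_{\gamma'}+b\Psi_{\gamma,\gamma'}$ uniformly, with $a^2+b^2=1$.

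For $x\ge1$, the integral of $\theta(|\xi|)|\xi|^{-\gamma}$ over the hyperplane $\xi_1=x$ equals $c_\gamma x^{d-1-\gamma}$, where $c_\gamma>0$ is smooth in $\gamma$. Hence
$$
u(t)=\int_0^\infty q(x)\cos(xt)\,dx
$$
for a bounded function $q$. On $[1,\infty)$, $q$ is a nonzero linear combination either of two distinct powers $x^{-s},x^{-s'}$, or of $x^{-s}$ and $x^{-s}\log x$, with $s,s'>1$. In particular, $q$ has one strict sign for all large $x$.

Rotating the contour of integration gives, for $t>0$,
$$
\int_1^\infty e^{\pm ixt}q(x)\,dx=\pm ie^{\pm it}\int_0^\infty e^{-yt}q(1\pm iy)\,dy .
$$
Since $q(1\pm iy)$ is integrable in $y$, the function $u$ extends analytically to $\operatorname{Re}z>0$ with $u(z)=O(e^{|\operatorname{Im}z|})$.

By (13), Lemma 2 applies to $H_n=(u_n-g_n)\chi$ with $y_n=0$. Thus $u\chi=U$ on $[0,\infty)$, and by evenness on $\mathbb R$. However, the Fourier transform of $u\chi$ is a positive multiple of the convolution of $q(|\cdot|)$ with the transform of $\chi$. It is nonzero at all large frequencies, whereas $U$ has bounded spectrum. ∎

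### A.4. Completion of the proof

Put $\varepsilon_e=Z_e-\rho(r_e)$, $a=\hat\phi-\phi$ and $b=\phi(\hat\gamma-\gamma)$. Then
$$
u=\hat\phi\Phi_{\hat\gamma}-\phi\Phi_\gamma=a\Phi_{\hat\gamma}+b\Psi_{\gamma,\hat\gamma}.
$$
Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The definition of the estimator and (9) give
$$
Q(u)\le2Q(u,\,g_\beta+R+\varepsilon).
$$
From (3), $Q(v)\lesssim\sup|v|^2$ for every $v$, and $Q(g_\beta)\le\lambda\|\beta\|_2^2\lesssim N^{-1}+\epsilon^2$. Lemma 5 and the Cauchy–Schwarz inequality now yield
$$
|a|+|b|\lesssim N^{-1/2}+\epsilon+\max_{j=0,1}\sup_{s\in\Gamma}|Y^{(j)}(s)|,\qquad Y(s)=Q(\Phi_s,\varepsilon).
$$
The matrix $\mathbf Q$ of the form satisfies $0\le\mathbf Q\le D_0^{-1}\le N^{-1}I$, so $|\mathbf Qv|^2\le Q(v)/N$. By Lemma 1 and (8), $E\,Y^{(j)}(s)^2\lesssim1/N$ for $j=0,1,2$. Since
$$
\sup_\Gamma|Y^{(j)}|^2\lesssim\int_\Gamma\big(|Y^{(j)}|^2+|Y^{(j+1)}|^2\big),
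$$
we obtain $E(a^2+b^2)\lesssim N^{-1}+\epsilon^2$. This is (5). By (8), also
$$
E\|u\|_*^2\lesssim N^{-1}+\epsilon^2. \tag{14}
$$
Finally,
$$
\hat\rho-\rho=P\varepsilon+(Pg_\beta-g_\beta)+(PR-R)+(u-Pu). \tag{15}
$$
Apply Lemma 1 and (11) to the first term, (10) to the second, and (12) and (14) to the last two. This proves (6). ∎

## Appendix B. Proof of Theorem 2

For $x\ge1$,
$$
|\hat\phi x^{-\hat\gamma}-\phi x^{-\gamma}|\le|\hat\phi-\phi|+\phi|\hat\gamma-\gamma|\,x^{-\gamma_0}\log x .
$$
The bound for $\omega>\omega_c$ therefore follows from (5).

Let $\omega\le\omega_c$ and $x=\omega/\omega_c$. The claimed rate is
$$
\mathcal R=M^{-2\alpha}(1+\omega M)^{1-d}=N^{-1}K^d(1+xK)^{1-d}\gtrsim K/N .
$$
The standard Bessel bound $|\Omega(t)|\lesssim(1+t)^{(1-d)/2}$ gives $|k_\omega(r)|\lesssim r^{d-1}(1+xr)^{(1-d)/2}$. We have
$$
\hat f(\omega)-f(\omega)=\int_0^Kk_\omega(\hat\rho-\rho)\,dr-\int_K^\infty k_\omega\rho\,dr .
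$$
Since $|\rho(r)|\le L\omega_c^\alpha r^{-\alpha-d}$, the square of the last integral is $\lesssim(\omega_c/K)^{2\alpha}(1+xK)^{1-d}=\mathcal R$. We insert (15) in the first integral.

The term $P\varepsilon$ contributes $\sum_eb_e\varepsilon_e$, where $b_e=\int_0^Kk_\omega(r)w_e(r)\,dr$. By the Cauchy–Schwarz inequality,
$$
b_e^2\le2\int_0^Kk_\omega(r)^2w_e(r)^2(1+|r-r_e|)^2\,dr .
$$
By Lemma 1 and (11), the second moment of this contribution is at most a constant times
$$
\frac1N\int_0^Kk_\omega(r)^2(1+r)^{1-d}dr\lesssim\frac1N\int_0^K\Big(\frac r{1+xr}\Big)^{d-1}dr\le\mathcal R .
$$

For the remaining terms we use $|k_\omega(r)|\lesssim r^{d-1}$. By (10), the squared contribution of $Pg_\beta-g_\beta$ is $\lesssim K/N+\epsilon^2$. By (12) and (14), the contribution of the last two terms has second moment $\lesssim N^{-1}+\epsilon^2$. Both bounds are $\lesssim\mathcal R+\epsilon^2$. ∎

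## Appendix C. Proofs of Theorem 3 and Corollary 4

In Lemma 6 and the proof of Theorem 3, the sites are multiplied by $\omega_c$.

**Lemma 6.** *Let $d\ge2$ and assume (A.2). For $t\ge1$ and $0<\eta\le1$,*
$$
\mu[t,t+\eta]\lesssim(\eta+1/t)^{1/3}.
$$

*Proof.* Let $\mathcal E$ be the number of ordered pairs at distance in $[t,t+\eta]$, and let $\tau=\eta+1/t$. Since $\mathcal E\lesssim Nt^{d-1}$, we may assume $\tau\le1/d$. Put $b=\tau^{-1/3}$, so that $b\ge1$ and $\sqrt d\,b\le t$.

Partition space into cubes of side $b$. The shell $\{y:t\le|y-x|\le t+\eta\}$ around a site $x$ meets $O((t/b)^{d-1})$ cubes. Let $\mathcal T$ count the triples of sites $(x,y,y')$ such that $y$ and $y'$ lie in this shell and in the same cube. By the Cauchy–Schwarz inequality,
$$
\mathcal E^2\lesssim N(t/b)^{d-1}\mathcal T. \tag{16}
$$
At most $\kappa\mathcal E$ triples have $|y-y'|\le1$.

Fix $y,y'$ in one cube with $|y-y'|>1$, and let $z=(y+y')/2$. Any admissible $x$ satisfies
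$$
2|(x-z)\cdot(y-y')|=\big||x-y|^2-|x-y'|^2\big|\le3t\eta .
$$
Put $s^2=t^2-|y-y'|^2/4$, so that $3t^2/4\le s^2\le t^2$. The parallelogram law gives $s^2\le|x-z|^2\le s^2+3t\eta$, and hence $s\le|x-z|\le s+2$.

Thus $x$ lies in a shell around $z$ of radius comparable to $t$ and bounded thickness, within $3t\eta/2$ of a hyperplane through $z$. The unit neighborhood of this region has volume $\lesssim t^{d-2}(1+t\eta)=t^{d-1}\tau$. By (A.2), the number of admissible $x$ obeys the same bound.

There are $O(Nb^d)$ choices of $(y,y')$, so $\mathcal T\lesssim\mathcal E+Nb^dt^{d-1}\tau$. For $v=\mathcal E/(Nt^{d-1})$, inequality (16) becomes
$$
v^2\lesssim b^{1-d}v+b\tau\le\tau^{1/3}v+\tau^{2/3}.
$$
Hence $\mu[t,t+\eta]\le v\lesssim\tau^{1/3}$. ∎

*Proof of Theorem 3.* For a window $I=[r,r+\ell]$ and a set $F$ of at most $m$ points, let $U=\{t\in I:\operatorname{dist}(t,F)<\eta\}$. We always take $r_0\ge\max(r_1,1)$.

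(a) Take $\ell=\ell_0$ and any integer $m>\ell/\pi$. By Lemma 6, $\mu(U)\lesssim m(2\eta+1/r_0)^{1/3}$. This is at most $\delta/2$ for small $\eta$ and large $r_0$. Then (4) follows from (7), provided also $\eta\le\delta/2$.

(b) Choose $\ell_1\in(\ell_0,\pi)$, and take $m$ so large that $\ell=(m+1)\ell_1<\pi m$. The window contains $m+1$ intervals of length $\ell_0$, separated by gaps of length $\ell_1-\ell_0$. If $2\eta<\ell_1-\ell_0$, then $U$ misses one of them. This gives (4) for $\eta\le\delta$.

(c) By (7), we can choose $\ell$ so that $\mu(I)\ge3$ for every window under consideration. Take any integer $m>\ell/\pi$. For a site $x$, let $n(x)$ count the sites $y$ with $y-x\in U$. Then
$$
\mu(U)=\frac1N\sum_xn(x)\le1+\frac1N\sum_x\binom{n(x)}2 .
$$
Two sites counted by $n(x)$ have their distance in $(U-U)\cap[0,\ell]$, which is covered by $m^2$ intervals of length $4\eta$. Each pair is counted for $O(1+\ell)$ sites $x$. The last term is therefore at most a constant times
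$$
(1+\ell)\,m^2\sup_{0\le t\le\ell}\mu[t,t+4\eta].
$$
For a small fixed $\eta\le1$ and all large $N$, we obtain $\mu(U)\le2$. Hence $\mu(I\setminus U)\ge1$. ∎

*Proof of Corollary 4.* Sites that are $k$ cells apart have their distance in $[(k-1)\Delta,(k+1)\Delta]$. Every subinterval of $[0,2M]$ of length $3\Delta$ contains such an interval with $1\le k\le2M/\Delta$. Since $V=4T/\pi$, we have $2M/\Delta\le\zeta N$ for large $T$. Thus (7) holds with $\ell_0=3\pi/4$, and Theorem 3(b) gives (A.3). Condition (A.2) is immediate. It remains to verify (A.4) and apply Theorem 2.

In case (i), take $R=0$.

In case (ii), take $\phi=A\omega_c^{-\gamma}$ and $R(r)=\int e^{i\xi r}\theta(|\xi|)f_1(\omega_c|\xi|)\,d\xi$. A direct bound and two integrations by parts give $|R(r)|\lesssim\omega_c^{-\gamma_*}(1+r)^{-2}$.

In case (iii), extend $\rho$ evenly and take $\phi=0$ and $R=\rho-\rho*S$. Here $S$ is a real even Schwartz function with integral $1$ and spectrum in $[-1,1]$. Since
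$$
\sum_{n}\sup_{t\in[n,n+1]}|\rho(t)-\rho(t-y)|\le(2+|y|)\int|\rho'|\lesssim(2+|y|)/\omega_c,
$$
we have $\|R\|_*\lesssim\Delta$. ∎

## Appendix D. Proof of Theorem 5

Let $f^0(\omega)=c_1\{1-\theta(\omega)+\theta(\omega)\omega^{-\gamma_0}\}$. Its covariance $C^0$ decays faster than any power. For small $c_1>0$, the corresponding Gaussian process lies in $\mathcal G$ for every $\omega_c\ge1$, with $L/2$ in place of $L$.

We compare it with a process of covariance $C^0(|s|)+H(s)$ and spectral density at least $f^0/2$. Let $\Sigma_0$ and $\Sigma_0+\mathbf H$ be the two covariance matrices of the data. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence is at most $\mathcal D/2$, where
$$
\mathcal D=\|\Sigma_0^{-1/2}\mathbf H\Sigma_0^{-1/2}\|_F^2 .
$$
Suppose $\mathcal D\le1$ and a functional differs by $\delta'$ between the two processes. By Pinsker's inequality and Le Cam's two-point bound [16, Chapter 2], every estimator of it has mean squared error at least $\delta'^2/16$ under one of them.

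We also use the standard reproducing kernel bound. Let $\Sigma$ be the covariance matrix, at distinct points, of a process with positive spectral density $q$. Let $\mathbf u$ be the vector of values at these points of a real Schwartz function $U(x)=\int e^{i\xi\cdot x}\hat U(\xi)\,d\xi$. The Cauchy–Schwarz inequality gives $|a^\top\mathbf u|^2\le(a^\top\Sigma a)\int|\hat U|^2/q$ for all $a$, that is,
$$
\mathbf u^\top\Sigma^{-1}\mathbf u\le\int|\hat U|^2/q. \tag{17}
$$

**Part (a).** Let $B\ge0$ be a radial Schwartz function with $B(0)=1$, whose Fourier transform is nonnegative and supported in the unit ball. Put
$$
H(s)=c_2M^{-\alpha-d}(1+\omega M)^{(d-1)/2}\,\Omega(\omega|s|)\,B(s/M).
$$
The transform of $H$ is radial, nonnegative, and supported in the ball of radius $\omega+1/M\le\omega_c$.

For $|s|\le M$ we have $(1+\omega M)/(1+\omega|s|)\le2AM/(1+|s|)$. For $|s|>M$ this ratio is at most $1$, and $B$ decays rapidly. With the bound on $\Omega$, these facts give $|H(s)|\lesssim c_2(1+|s|)^{-\alpha-d}$. The perturbed process therefore belongs to $\mathcal G$ for small $c_2$.

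The asymptotic formula for Bessel functions gives $\int_0^x\Omega(t)^2t^{d-1}dt\asymp x^d(1+x)^{1-d}$. Hence
$$
\int\Omega(\omega|s|)^2B(s/M)^j\,ds\asymp M^d(1+\omega M)^{1-d},\qquad j=1,2 .
$$
It follows that $\|H\|_2^2\lesssim c_2^2/V$, and that the two spectral densities differ at $\omega$ by
$$
(2\pi)^{-d}\int\Omega(\omega|s|)H(s)\,ds\asymp c_2M^{-\alpha}(1+\omega M)^{(1-d)/2}.
$$

Mollify the indicator of the union of the balls of radius $1/2$ around the sites. This gives a function $\psi$ that equals $1$ at the sites, is supported in a set of volume at most $AV$, and has uniformly bounded derivatives of each order.

Apply (17) on $\mathbb R^{2d}$ with $q=f^0\otimes f^0$, the points $(s_i,s_j)$, and $U(s,t)=\psi(s)H(s-t)$. The covariance matrix is $\Sigma_0\otimes\Sigma_0$, so the left side equals $\mathcal D$. The right side is bounded by a multiple of a squared Sobolev norm of $U$ of fixed integer order. Since $H$ has spectrum in the ball of radius $A+1$, we obtain
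$$
\mathcal D\lesssim V\|H\|_2^2\lesssim c_2^2 .
$$
Choosing $c_2$ small proves (a).

**Part (b).** The implied constants below do not depend on $\ell$. Choose $\sigma'\in(\sigma,1)$. Let $S$ be a real even Schwartz function with spectrum in $[-1,1]$, such that $S(0)=1$ and $S(k\pi/\sigma')=0$ for all integers $k\ne0$. For example, multiply $\sin(\sigma't)/(\sigma't)$ by a suitable Schwartz function of small bandwidth.

Put $m=\lfloor\sigma\ell/\pi\rfloor+1$ and $\eta=1/\ell$. Suppose that (4) fails for a set $F$ and a window $I=[r,r+\ell]$ in the stated range. Let $t_k$ be the multiples of $\pi/\sigma'$ in $[r+\sqrt\ell,\,r+\ell-\sqrt\ell]$. For large $\ell$ there are more than $m$ of them. Hence some function
$$
g(t)=\sum_ka_k\{S(t-t_k)+S(t+t_k)\},\qquad\max_k|a_k|=1,
$$
vanishes on $F$. It satisfies $g(t_k)=a_k$ and $|g|+|g'|\lesssim1$. For each fixed $n$,
$$
|g(t)|\lesssim\{\sqrt\ell+\operatorname{dist}(t,I)\}^{-n},\qquad t\in[0,\infty)\setminus I. \tag{18}
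$$

We split the pairs into three groups. There are $O(N\ell r^{d-1})$ pairs with lag in $I$ within $\eta$ of $F$, and $|g|\lesssim\eta$ at those lags. Since (4) fails, only $O(N\eta r^{d-1})$ other pairs have lag in $I$. For all remaining pairs, including $i=j$, we use (18) with $n=d+2$. Altogether,
$$
\sum_{i,j}g(|s_i-s_j|)^2\lesssim Nr^{d-1}(\ell\eta^2+\eta+\ell^{-1})\lesssim Nr^{d-1}/\ell .
$$

Applying (17) to sums of disjoint bumps at the separated sites shows that $\Sigma_0^{-1}$ has bounded operator norm. Set
$$
H(s)=\tau g(|s|),\qquad \tau^2=c_2\ell/(Nr^{d-1}).
$$
Then $\mathcal D\le1$ for a small $c_2$ that does not depend on $\ell$. Now fix $\ell$ large enough that also $c_2\ell>16A$.

The function $g(\sqrt{z\cdot z})$ is entire on $\mathbb C^d$ and is $O(e^{|\operatorname{Im}z|})$. By the Paley–Wiener theorem, $H$ has spectrum in the unit ball. Moreover, (18) and the boundedness of $g$ give
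$$
|H(s)|\lesssim\tau r^{\alpha+d}(1+|s|)^{-\alpha-d},\qquad \tau^2r^{2\alpha+2d}\le c_2\ell\,c_0^{2\alpha+d+1}.
$$
For a small $c_0\le1/2$, the perturbed process therefore belongs to $\mathcal G$ and has spectral density at least $f^0/2$.

The two covariances differ by $\tau$ at some $h=t_k\in[r,2r]\subset[0,K]$. Every estimator of $C(h)$ thus has maximum risk at least $\tau^2/16>A(1+h)^{1-d}/N$, contrary to the hypothesis. ∎
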